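# The covering problem for conflict-free Petri nets: polynomial for unit input weights, $\Sigma_2^p$-complete for arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covering problem asks whether a Petri net can reach a marking at least as large as a given one. Esparza solved it in polynomial time for 1-bounded conflict-free nets. We remove the boundedness assumption: the problem is in PTIME for all conflict-free nets whose arcs from places to transitions have weight 1, even if the markings and the other weights are written in binary. The algorithm performs a quadratic number of arithmetic operations. For conflict-free nets with arbitrary weights, we prove that covering and reachability are $\Sigma_2^p$-complete. Hardness holds as soon as one fixed weight $k\ge 2$ is allowed, besides 1, on arcs from places to transitions.

*Keywords:* Concurrency, conflict-free Petri nets, covering problem, Linear Programming, polynomial hierarchy

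## 1. Introduction

For conflict-free Petri nets without arc weights, the complexity of reachability depends on boundedness. Howell and Rosier proved that the problem is NP-complete in general [9] and in PTIME for bounded nets [10]. For 1-bounded nets, Yen [18] decided in polynomial time whether two transitions can be enabled together. Esparza [5] extended this to the *covering problem*, which asks for a reachable marking above a given marking $\mu$, by a reduction to Linear Programming.

Some related questions are known to be tractable without boundedness. Yen, Wang and Yang [19] treat a class of path formulas that captures unboundedness and several fairness problems. Alimonti, Feuerstein, Laura and Nanni [1] find in linear time the places that can become marked, which solves the covering problem when $\mu$ is a single token. To our knowledge, no polynomial algorithm for arbitrary $\mu$ has been given for all conflict-free nets, or even for all bounded ones.

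In this paper we show that the covering problem is in PTIME for all conflict-free nets in the sense of [5], bounded or not. Hence covering is easier than reachability for these nets, unless P = NP. Markings may be written in binary, and arcs from transitions to places may even carry arbitrary binary weights. For a net with $n$ transitions and $s$ nodes and arcs, our algorithm performs $O(ns)$ arithmetic operations (Theorem 5.2). We also give a single Linear Programming problem whose optimum is the Parikh vector of a covering computation (Theorem 5.3). This extends the main theorem of [5] to the same class.

We then determine what happens if arcs from places to transitions carry weights too. This class contains the choice-free nets of [16], and in particular chip-firing games. Reachability in chip-firing games is in coNP [11], and is not in PTIME unless the polynomial hierarchy collapses [17]. For covering in the whole class, we know of no earlier upper bound below the general EXPSPACE bound [13]. We prove that covering and reachability are both $\Sigma_2^p$-complete, and that weights 1 and 2 suffice for hardness (Theorem 6.3).

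The proof in [5] needs 1-boundedness to order the input transitions of a place causally and to bound the length of computations. We replace the causal order by a condition on the set of transitions used, and we prove a length bound for all weighted conflict-free nets. The algorithm is a fixed-point iteration which starts from that bound. Although the bound is exponential, $n$ rounds turn out to be enough.

## 2. Definitions

A *Petri net* is a tuple $\mathscr P=(P,T,\phi,\mu_0)$ with finite sets $P$ of places and $T$ of transitions, a weight function
$$\phi:(P\times T)\cup(T\times P)\to\mathbb N,$$
and an initial marking $\mu_0\in\mathbb N^P$. The pairs of positive weight are the *arcs*. We write ${}^\bullet x$ and $x^\bullet$ for the sets of predecessors and successors of a node $x$. The *incidence matrix* is given by $C(p,t)=\phi(t,p)-\phi(p,t)$.

A transition $t$ is *enabled* if every place $p$ holds at least $\phi(p,t)$ tokens. Its occurrence adds column $t$ of $C$ to the marking. A *computation* is a firing sequence starting at $\mu_0$.

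The net is *conflict-free* iff every place $p$ satisfies

(i) $|p^\bullet|\le 1$, or

(ii) $\phi(t,p)\ge\phi(p,t)$ for all $t\in p^\bullet$.

It is *choice-free* iff every place satisfies (i). It is *unit-input* iff $\phi(p,t)\le 1$ for all $p\in P$, $t\in T$. The conflict-free nets of [5] are those in which all arcs have weight 1, so they are unit-input. We use conflict-freeness only through the following consequence:
$$p\in{}^\bullet u \text{ and } t\neq u\quad\Longrightarrow\quad C(p,t)\ge 0. \tag{1}$$

A *Parikh vector* is an element of $\mathbb N^T$. The Parikh vector $\#_\sigma$ counts the occurrences of each transition in $\sigma$, and $X$ is *executable* iff $X=\#_\sigma$ for some computation $\sigma$. We put
$$S(X)=\{t\mid X(t)>0\},\qquad \mu_X=\mu_0+C\cdot X .$$

Given a target marking $\mu$, a *covering vector* is an executable $X$ with $\mu_X\ge\mu$. The *covering problem* asks whether one exists. The *reachability problem* asks for an executable $X$ with $\mu_X=\mu$.

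All numbers are written in binary. Throughout, $n=|T|\ge1$, $s$ is the total number of places, transitions and arcs, and $W$ is the maximum of 1, the weights, and the entries of $\mu_0$ and $\mu$.

## 3. Two characterisations of executable Parikh vectors

From now on $\mathscr P$ is conflict-free. Our first characterisation allows arbitrary weights. It is a form of the least action principle for abelian networks [3]; a similar certificate is used for chip-firing in [11].

**Definition 3.1.** A Parikh vector $Y$ *blocks* $X$ iff $Y\le X$, $Y\ne X$, and every $u\in S(X-Y)$ has an input place $p$ with $\mu_Y(p)<\phi(p,u)$.

The vector $Y$ need not be executable.

**Lemma 3.2.** *A Parikh vector $X$ is executable iff no Parikh vector blocks it.*

**Proof.** ($\Rightarrow$) Let $X=\#_\sigma$ for a computation $\sigma$, and suppose that $Y$ blocks $X$. Let $\sigma'u$ be the shortest prefix of $\sigma$ whose Parikh vector is not below $Y$, and put $Z=\#_{\sigma'}$. Then $Z\le Y$ and $Z(u)=Y(u)<X(u)$. By (1), every $p\in{}^\bullet u$ satisfies $\mu_Y(p)\ge\mu_Z(p)\ge\phi(p,u)$, a contradiction.

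($\Leftarrow$) Take a longest computation $\sigma$ with $\#_\sigma\le X$. If $\#_\sigma\neq X$, then $\#_\sigma$ blocks $X$. □

For unit-input nets there is a characterisation that can be checked directly. Conditions of this kind underlie the integer programming approach of [9] and the analysis of continuous nets in [6]. We prove the version that we need.

**Definition 3.3.** For $U\subseteq T$, let $F_0(U)=\emptyset$ and
$$F_{i+1}(U)=\{u\in U\mid \forall p\in{}^\bullet u:\ \mu_0(p)>0\ \text{ or }\ {}^\bullet p\cap F_i(U)\neq\emptyset\}.$$
Put $F(U)=F_n(U)$.

The sets $F_i(U)$ increase with $i$ and with $U$, and they are constant for $i\ge n$. One computes $F(U)$ in $O(s)$ steps by the usual propagation, keeping for each transition the number of its input places not yet reached.

**Theorem 3.4.** *Let $\mathscr P$ be conflict-free and unit-input. A Parikh vector $X$ is executable iff $\mu_X\ge0$ and $F(S(X))=S(X)$.*

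**Proof.** ($\Rightarrow$) Clearly $\mu_X\geq 0$. Take a computation with Parikh vector $X$ and list its transitions in order of first occurrence. By induction, the $i$th belongs to $F_i(S(X))$.

($\Leftarrow$) Let $\sigma$ be a longest computation with $Y=\#_\sigma\le X$. No transition of $S(X-Y)$ is enabled after $\sigma$.

(a) *Every transition of $S(X)$ occurs in $\sigma$.* We show $F_i(S(X))\subseteq S(Y)$ by induction on $i$. Suppose that $u\in F_{i+1}(S(X))$ does not occur in $\sigma$. By the induction hypothesis, each input place of $u$ is marked at some point of $\sigma$. By (1), it stays marked. So $u$ is enabled after $\sigma$, a contradiction.

(b) *$Y=X$.* Otherwise, by (a), we can choose the transition $u\in S(X-Y)$ whose last occurrence in $\sigma$ is earliest. Some $p\in{}^\bullet u$ has $\mu_Y(p)=0$. This place was marked just before $u$ occurred, so its marking has decreased. By (1), $C(p,u)<0$.

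Now $(C\cdot(X-Y))(p)=\mu_X(p)\ge0$, so some $t\in S(X-Y)$ has $C(p,t)>0$. By the choice of $u$, the transition $t$ occurs after the last occurrence of $u$. It marks $p$, and by (1) no later occurrence decreases the marking of $p$. This contradicts $\mu_Y(p)=0$. □

## 4. Shortest covering computations have at most exponential length

Weights are arbitrary in this section. We shorten a long computation by subtracting from its Parikh vector some $R\ge0$ with $C\cdot R\ge0$. When $C\cdot R=0$, this is the removal of a period vector, familiar from chip-firing [2]. For covering we must also remove vectors that produce tokens, and the difficulty is to show that those tokens are not needed on the way.

We use two standard facts.

**Fact A** (see [14]). Let $Q\subseteq\mathbb R^n$ be defined by $Z\ge0$ and by linear inequalities whose coefficients and constants are integers of absolute value at most $W$. Every point of $Q$ has the form $V+\sum_{i=1}^m\lambda_iR_i$, where $m\le n$, $V\in Q$, $\lambda_i\ge0$, the $R_i$ are nonzero integer vectors of the recession cone of $Q$, and the entries of $V$ and of the $R_i$ lie in $[0,n!\,W^n]$. This follows from the decomposition into vertices and extreme rays, Carathéodory's theorem and Cramer's rule.

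**Fact B** (Perron–Frobenius, see [12]). An irreducible nonnegative matrix has a strictly positive left eigenvector, whose eigenvalue is at most the largest column sum. Here every $1\times1$ matrix counts as irreducible.

For the rest of the paper, let
$$K=(2nW)^{2n}.$$

**Theorem 4.1.** *Let $\mathscr P$ be conflict-free. If $\sigma$ is a shortest computation leading to a marking $\ge\mu$, then $\#_\sigma\le(K,\dots,K)$. The same holds for a shortest computation leading exactly to $\mu$.*

**Proof.** Let $Q=\{Z\in\mathbb R^T\mid Z\ge0,\ \mu_Z\ge\mu\}$. For the second statement, require $\mu_Z=\mu$ instead. Put $G=(2nW)^n$ and $\Delta=n!\,W^n$. Since $n\Delta\le G/2$ and $G\ge2$,
$$\Delta+n\Delta(G+1)\le G+G^2/2\le K .$$

Suppose that $X=\#_\sigma$ has an entry larger than $K$, and decompose $X$ by Fact A. Then some $\lambda_i$ exceeds $G+1$. Put $R=R_i$ and $X'=X-R$. We have $R\ge0$ and $C\cdot R\ge0$, and both $X'$ and $X'-GR$ belong to $Q$. Hence:

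(a) *If $R(v)>0$, then $X'(v)\ge G$.*

(b) *If $(C\cdot R)(p)>0$, then $\mu_{X'}(p)\ge G$.*

Since $\sigma$ is shortest, $X'$ is not executable. By Lemma 3.2, some $Y$ blocks $X'$. Choose $Y$ so that $U=S(X'-Y)$ is minimal under inclusion. For each $u\in U$, fix $p_u\in{}^\bullet u$ with
$$\mu_Y(p_u)<\phi(p_u,u)\le W .$$
Define the $U\times U$ matrix $A$ by $A(u,v)=C(p_u,v)$. By (1), $C(p_u,v)\ge0$ for every transition $v\ne u$. In particular, $A+WI$ is nonnegative.

(c) *$A+WI$ is irreducible.* Otherwise there is a nonempty proper subset $U'$ of $U$ with $A(u,v)=0$ for all $u\in U'$, $v\in U\setminus U'$. Raise $Y(v)$ to $X'(v)$ for all $v\in U\setminus U'$. This leaves $\mu_Y(p_u)$ unchanged for $u\in U'$. The new vector still blocks $X'$, contradicting the minimality of $U$.

By Fact B, there are a positive row vector $y$ and a real $\rho$ with $yA=\rho y$ and $\rho+W\le 2nW$. Scale $y$ so that its smallest entry is 1.

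(d) *$W\sum_{u\in U}y(u)\le G/2$.* If $u\neq v$ and $A(u,v)>0$, then column $v$ of $y(A+WI)=(\rho+W)y$ gives $y(u)\le 2nW\,y(v)$. By (c), at most $n-1$ such steps lead from a smallest entry of $y$ to any other. So all entries are at most $(2nW)^{n-1}$.

We now use the executability of $X$ twice, and obtain opposite signs for $\rho$.

(e) *$\rho>0$.* The vector $Y+R$ lies below $X$ and differs from it exactly on $U$. It does not block $X$, so $(C\cdot R)(p_u)>0$ for some $u\in U$. By (b), $\mu_{X'}(p_u)\ge G$ for this $u$. Using $\mu_{X'}\ge0$ and (d),
$$\rho\,y\cdot(X'-Y)|_U=\sum_{u\in U}y(u)\bigl(\mu_{X'}(p_u)-\mu_Y(p_u)\bigr)\ge G-G/2>0 .$$
As $y\cdot(X'-Y)|_U\ge 0$, we get $\rho>0$.

(f) *$\rho<0$.* For $u\in U$, write $\mu_Y(p_u)=e(u)+(A\cdot Y|_U)(u)$, where
$$e(u)=\mu_0(p_u)+\sum_{v\notin U}C(p_u,v)X'(v).$$
All terms of $e(u)$ are nonnegative. Consider the vector that equals $Y$ on $U$ and $Y+R$ outside $U$. It too lies below $X$ and differs from it exactly on $U$. It does not block $X$, so $C(p_u,v)R(v)>0$ for some $u\in U$ and $v\notin U$. By (a), $e(u)\ge G$ for this $u$. Using (d),
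$$\rho\,y\cdot Y|_U=\sum_{u\in U}y(u)\bigl(\mu_Y(p_u)-e(u)\bigr)\le G/2-G<0 .$$
As $y\cdot Y|_U\ge0$, we get $\rho<0$.

Statements (e) and (f) contradict each other. □

## 5. The covering problem for unit-input nets is in PTIME

In this section $\mathscr P$ is conflict-free and unit-input. By (1), each row of $C$ has at most one negative entry, which equals $-1$. For a place $p$, put $T_p^+=\{t\mid C(p,t)>0\}$ and
$$b_p(X)=\mu_0(p)-\mu(p)+\sum_{t\in T_p^+}C(p,t)X(t).$$
The function $b_p$ is monotone. The condition $\mu_X(p)\ge\mu(p)$ reads
$$X(u)\le b_p(X)\quad\text{if } C(p,u)=-1, \tag{2}$$
$$0\le b_p(X)\quad\text{if row $p$ has no negative entry.} \tag{3}$$

Inequalities of this shape are known as Horn constraints, and they can be solved combinatorially [4], in particular by iterations in the style of Bellman and Ford [7]. We must enforce the condition of Theorem 3.4 as well. The two requirements interact. Lowering a component to zero may make other transitions unusable, and discarding those lowers further components.

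We treat both with one operator. For a Parikh vector $X$, define
$$\Phi(X)(u)=\begin{cases}\min\bigl(\{X(u)\}\cup\{b_p(X)\mid C(p,u)=-1\}\bigr)&\text{if }u\in F(S(X)),\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** *Let $X_0$ be a Parikh vector that lies above some covering vector, and let $X_{i+1}=\Phi(X_i)$. Then all $X_i$ are nonnegative, and $X_n$ is the greatest covering vector below $X_0$.*

**Proof.** Let $Z\le X_0$ be any covering vector.

(a) *If $Z\le X$, then $Z\le\Phi(X)\le X$.* The second inequality is clear. By Theorem 3.4, $S(Z)=F(S(Z))\subseteq F(S(X))$, so $Z$ vanishes outside $F(S(X))$. If $C(p,u)=-1$, then $Z(u)\le b_p(Z)\le b_p(X)$. This gives the first inequality.

So the sequence $X_i$ decreases and stays above $Z$. After finitely many steps it reaches a fixed point $X^*\ge Z$.

(b) *$X^*$ is a covering vector.* Since $X^*\ge Z\ge0$, we have $b_p(X^*)\ge b_p(Z)\ge0$ for every $p$. This gives (3), and it gives (2) when $X^*(u)=0$. When $X^*(u)>0$, the equation $\Phi(X^*)=X^*$ gives both $u\in F(S(X^*))$ and (2). Hence $\mu_{X^*}\ge\mu\ge0$, and $X^*$ is executable by Theorem 3.4.

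As $Z$ was arbitrary, $X^*$ is the greatest covering vector below $X_0$. It remains to prove $X_n=X^*$. Let
$$E_i=\{u\in T\mid X_i(u)=X^*(u)\}.$$
These sets increase with $i$ and are eventually equal to $T$.

(c) *If $E_i=E_{i+1}$, then $E_{i+1}=E_{i+2}$.* Since $X_j\ge X^*\ge0$, we have $X_j(u)=0$ iff $u\in E_j$ and $X^*(u)=0$. Hence $S(X_i)=S(X_{i+1})$.

Suppose that $u\in E_{i+2}\setminus E_{i+1}$. Then $X_{i+1}(u)>X_{i+2}(u)\ge0$, so $u\in F(S(X_i))=F(S(X_{i+1}))$. Therefore $X_{i+2}(u)=b_p(X_{i+1})$ for some $p$ with $C(p,u)=-1$. By (b),
$$X^*(u)\le b_p(X^*)\le b_p(X_{i+1})=X^*(u).$$
Equality holds throughout. The coefficients of $b_p$ on $T_p^+$ are positive, so $T_p^+\subseteq E_{i+1}=E_i$. But then
$$X_{i+1}(u)\le b_p(X_i)=b_p(X^*)=X^*(u),$$
contradicting $u\notin E_{i+1}$.

By (c), the sets $E_i$ grow strictly until they equal $T$. So $E_n=T$. □

**Theorem 5.2.** *The covering problem for conflict-free unit-input Petri nets, bounded or not, is in PTIME. It can be solved with $O(ns)$ additions, subtractions, multiplications and comparisons on integers of $O(n\log(2nW))$ bits. If the answer is positive, a covering vector is found within the same bound.*

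**Proof.** Start from $X_0=(K,\dots,K)$ and apply $\Phi$ $n$ times, rejecting if a negative entry appears. Accept iff $\mu_{X_n}\ge\mu$ and $F(S(X_n))=S(X_n)$.

If the algorithm accepts, $X_n$ is a covering vector by Theorem 3.4. Conversely, if a covering vector exists, then one exists below $X_0$ by Theorem 4.1, and the algorithm accepts by Lemma 5.1.

Computing $K$, applying $\Phi$ once, and performing the final test take $O(s)$ operations each. All intermediate values are $O(nWK)$ in absolute value. □

The covering computation itself may be exponentially long, but $X_n$ describes it. By Lemma 3.2, one may fire enabled transitions in any order, each $t$ at most $X_n(t)$ times, and this process stops only when its Parikh vector is $X_n$.

The reduction of [5] to Linear Programming extends as well. The rounding argument in the next proof is that of [5, Theorem 4.4]. The auxiliary vectors $Y_i$ take the place of the causal order.

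**Theorem 5.3.** *Let $\mathscr P$ be conflict-free and unit-input. Consider the following Linear Programming problem, of polynomial size, in the variables $X,Y_0,\dots,Y_n\in\mathbb R^T$:*
$$\begin{aligned}
\text{maximise}\quad&\textstyle\sum_{t\in T}X(t)\\
\text{subject to}\quad&\mu_0+C\cdot X\ge\mu,\\
&0=Y_0\le Y_1\le\dots\le Y_n=X\le(K,\dots,K),\\
&Y_{i+1}(u)\le K\textstyle\sum_{t\in{}^\bullet p}Y_i(t)\qquad(0\le i<n,\ u\in T,\ p\in{}^\bullet u,\ \mu_0(p)=0).
\end{aligned}$$
*It is feasible iff some reachable marking is $\ge\mu$. In every optimal solution, $X$ is integer and is a covering vector.*

**Proof.** If a covering vector exists, Theorem 4.1 provides one with $X\le(K,\dots,K)$. Let $Y_i$ equal $X$ on $F_i(S(X))$ and 0 elsewhere. By Theorem 3.4 and Definition 3.3, this is a solution.

Conversely, take any solution. By (2) and (3), each constraint can be written as one or more inequalities of the form $v\le c+\sum_ja_jv_j$. Here $v$ is a variable or 0, the $v_j$ are variables, $c\in\mathbb Z$ and $a_j\in\mathbb N$. Such an inequality remains true when all variables are rounded up. So rounding up gives an integer solution.

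In an integer solution, induction on $i$ gives $S(Y_i)\subseteq F_i(S(X))$. Hence $F(S(X))=S(X)$, and $X$ is a covering vector by Theorem 3.4. Finally, rounding up cannot increase the objective of an optimal solution, so in such a solution $X$ is already integer. □

## 6. With input weights the covering problem is $\Sigma_2^p$-complete

An arc of weight $k$ from a place to a transition performs a division by $k$ with rounding. We use it to evaluate a Boolean formula on the bits of a counter. Our gates are close to the adders and topplers of Holroyd, Levine and Winkler [8], who showed that these compute all increasing functions that vanish at zero and are linear plus periodic. We need certain functions of this kind, of exponential period, to have circuits of polynomial size.

Fix $k\ge2$. A *circuit* is a sequence of nodes with values in $\mathbb N$. Each node is an *input* or a *gate*, and a gate has one of the forms
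$$1,\qquad g+h,\qquad \min(g_1,\dots,g_m)\ \ (m\ge1),\qquad \lfloor g/k\rfloor,$$
where the arguments are distinct earlier nodes.

A minimum with one argument copies a node. By repeated doubling, every expression $c+\sum_i c_ig_i$ with $c,c_i\in\mathbb N$, not all zero, therefore has a circuit of size polynomial in its binary length.

We can also divide by any constant $w\ge 1$, provided that the dividend $g$ is at most a known bound $B\geq 1$. Take the least $\ell$ with $k^\ell>wB$, and put $c=\lceil k^\ell/w\rceil$. Then $0\le cg/k^\ell-g/w<1/w$, so
$$\lfloor g/w\rfloor=\lfloor cg/k^\ell\rfloor .$$
The right side is computed from $cg$ by $\ell$ division gates. Also $\lceil g/w\rceil=\lfloor(g+w-1)/w\rfloor$. All constants and bounds used below have polynomially many bits.

It is $\Sigma_2^p$-complete to decide whether $\exists\alpha\in\{0,1\}^r\ \forall\beta\in\{0,1\}^r:\psi(\alpha,\beta)$, for $\psi$ in disjunctive normal form [15]. We may assume that $r\ge1$ and that $\psi$ and its terms are nonempty.

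Put $N=2^r$. For $j\in\mathbb N$, let $\psi(j)$ be the value of $\psi$ when $\beta$ is given by bits $0,\dots,r-1$ of $j$ and $\alpha$ by bits $r,\dots,2r-1$. Call $a\in\{0,\dots,N-1\}$ *good* iff $\psi(j)$ holds whenever $Na\le j<N(a+1)$. The quantified formula is true iff a good $a$ exists. We write $[\,\cdot\,]$ for the truth value, 0 or 1, of a condition.

**Lemma 6.1.** *One can construct in polynomial time a circuit with inputs $x,z$ and a gate $H$ such that, for $0\le x<N$ and $0\le z\le N^2$,*
$$H(x,z)=z+[\,\psi(z)\text{ or }z<Nx\,].$$

**Proof.** Say that a node *represents* a condition $\gamma$ if its value is $z+[\gamma]$ throughout the given range. If $g_1,\dots,g_m$ represent some conditions, then $\min(g_1,\dots,g_m)$ represents their conjunction, and $\lceil(g_1+\dots+g_m)/m\rceil$ represents their disjunction. So it suffices to represent the literals and the condition $z<Nx$.

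For bit $i$, put $h=2^i$ and $w=2h$. For $c\in\{0,h\}$, build the nodes
$$f_c=\Bigl\lfloor\frac{z+c}{w}\Bigr\rfloor,\qquad \bar f_c=\Bigl\lfloor\frac{(w-1)z+(w-1-c)}{w}\Bigr\rfloor .$$
Then $\bar f_c=\lceil z-(z+c)/w\rceil=z-f_c$, and bit $i$ of $z$ equals $f_h-f_0$. Hence $f_h+\bar f_0$ represents the positive literal, and $1+f_0+\bar f_h$ represents the negative one.

Finally, $|Nx-z|\le N^2$ gives
$$\Bigl\lceil\frac{N^2z+Nx}{N^2+1}\Bigr\rceil=z+\Bigl\lceil\frac{Nx-z}{N^2+1}\Bigr\rceil=z+[\,z<Nx\,].\qquad\square$$

The *net of a circuit* has one transition for each node. Each gate gets input places of its own, as follows.

- The gate $1$ has one input place, holding one token.
- The gate $g+h$ has one empty input place, fed by $g$ and $h$.
- A minimum has one empty input place per argument, fed by that argument.
- The gate $\lfloor g/k\rfloor$ has one empty input place, fed by $g$. The arc from this place to the gate has weight $k$.

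All other arcs have weight 1. An *extension* of this net may add places, transitions and arcs, but no arc that enters a gate or touches one of the places above. We write $\#t$ for the number of occurrences of $t$ so far. The *current value* of a gate is its value when each input $u$ is set to $\#u$.

**Lemma 6.2.** *In any extension of the net of a circuit:*

(1) *at every point of a computation, $\#g$ is at most the current value of $g$, for every gate $g$;*

(2) *every computation can be continued, using only gates, so that equality holds for all gates.*

**Proof.** A gate $g$ is enabled iff $\#g$ is smaller than the result of its operation on the counts of its arguments. The operations are monotone and counts never decrease, so $\#g$ never exceeds this result. Induction along the circuit gives (1). For (2), take the gates in order and fire each as long as possible. □

We call the continuation in (2) *saturation*. To *limit* an input $u$ by a gate $g$ is to add an empty place with an arc from $g$ and an arc to $u$, both of weight 1. This place permits $u$ to occur exactly when $\#u<\#g$.

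**Theorem 6.3.** *The covering and reachability problems for conflict-free Petri nets with arbitrary weights are $\Sigma_2^p$-complete.*

*For every fixed $k\ge2$, both are $\Sigma_2^p$-hard for choice-free nets with $\phi(p,t)\in\{0,1,k\}$, $\phi(t,p)\le1$ and $\mu_0(p)\le1$ for all $p,t$. Covering remains hard if, in addition, the net is bounded and $\mu$ consists of two tokens on one place.*

**Proof.** *Membership.* By Theorem 4.1 and Lemma 3.2, a covering vector exists iff there is a Parikh vector $X\le(K,\dots,K)$ such that $\mu_X\ge\mu$ and no $Y\le X$ blocks $X$. Both vectors have polynomial size, and blocking can be tested in polynomial time. For reachability, require $\mu_X=\mu$.

*Hardness of covering.* Add gates for $N-1$, $N^2$ and $q=\lfloor z/N\rfloor$ to the circuit of Lemma 6.1, and take its net. Limit $x$ by $N-1$, and limit $z$ both by $N^2$ and by $H$. Add a place $p^*$ with one token, an arc from $q$ and an arc to $x$. It always holds $1+\#q-\#x$ tokens. The target is two tokens on $p^*$.

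By Lemma 6.2(1), the counts of $x$ and $z$ stay in the range of Lemma 6.1. The counts of all gates are then bounded, so the net is bounded.

Suppose that the target is covered at a point where $\#x=a$. Then $\#q\ge a+1$, so $\#z\ge N(a+1)$. Let $Na\le j<N(a+1)$, and consider the moment just before the $(j+1)$th occurrence of $z$. At that moment $\#x\le a$ and $H(\#x,j)\ge\#H>j$. Since $j\ge N\cdot\#x$, Lemma 6.1 gives $\psi(j)$. So $a$ is good.

Conversely, let $a$ be good. Saturate at the start and after every occurrence of an input. Repeat $a$ times the following: fire $x$ once and then $z$ $N$ times. This is possible because $p^*$ holds one token at the start of each repetition, and $\#z<N\cdot\#x$ before each occurrence of $z$. Now $\#x=a$ and $\#z=Na$. As $a$ is good, $z$ can occur $N$ more times. Then $\#q=a+1$, and $p^*$ holds two tokens.

*Hardness of reachability.* We use a circuit with inputs $x_1,x_2,z$, gates for $N-1$ and $N^2$, and the gates
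$$H'=H(x_1,z)+\lfloor(z+Nx_2)/N^2\rfloor,\qquad f=\lfloor z/N^2\rfloor .$$
For $0\le x_1,x_2<N$ and $0\le z\le N^2$, we have
$$H'>z\iff \psi(z)\ \text{ or }\ z<Nx_1\ \text{ or }\ z\ge N(N-x_2). \tag{4}$$
In the net of this circuit, limit $x_1$ and $x_2$ by $N-1$, and limit $z$ by $N^2$ and by $H'$. Add transitions $c_1,c_2,d_1,d_2$ and the following empty places, for $i=1,2$:

- a place $p_0$ fed by $c_1$ and $c_2$, with no output transition;
- a place $p_i$ fed by $c_i$ and $d_i$, with output transition $x_i$;
- a place $p_i'$ fed by $f$ and $d_i$, with output transition $d_i$.

The transitions $c_i$ will choose $a$. The transitions $d_i$ will erase the choice from the marking. They can occur only after $f$, and hence only after all $N^2$ occurrences of $z$.

Define $\hat X$ to be $N-1$ on $x_1,x_2,c_1,d_2$, to be $0$ on $c_2,d_1$, and to be $N^2$ on $z$. On each gate, let $\hat X$ be the value of the gate for these inputs. The target is $\mu=\mu_{\hat X}$. It is nonnegative and computable in polynomial time. It has $N-1$ tokens on $p_0$, none on $p_1,p_2$, and one on each of $p_1',p_2'$.

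Suppose that a computation reaches $\mu$. By the marking of $p_0$, it contains $c_1$ exactly $a$ times and $c_2$ exactly $N-1-a$ times, for some $a$. By the marking of $p_1'$, it contains $z$ exactly $N^2$ times. No $d_i$ occurs before the last of these occurrences. So at each of them, $\#x_1\le a$ and $\#x_2\le N-1-a$. When $Na\le\#z<N(a+1)$, the last two alternatives of (4) are therefore false, and $\psi(\#z)$ must hold. So $a$ is good.

Conversely, let $a$ be good, and saturate as before. Fire $c_1$ and $x_1$ $a$ times each, and fire $c_2$ and $x_2$ $N-1-a$ times each. By (4), $z$ can now occur $N^2$ times, after which $f$ marks $p_1'$ and $p_2'$. Then fire $d_i$ and $x_i$ alternately until $\#x_i=N-1$, for $i=1,2$. The resulting Parikh vector agrees with $\hat X$ on all nodes of the circuit, and
$$\#c_1+\#c_2=\#c_1+\#d_1=\#c_2+\#d_2=N-1 .$$
So the marking reached is $\mu$. □

## 7. Conclusions

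The polynomial bound of [5] for the covering problem does not depend on boundedness. It holds for every conflict-free unit-input net, where $n$ rounds of a fixed-point iteration, or one Linear Programming problem, give the answer. For these nets one can therefore also decide in polynomial time whether a set of transitions can be enabled together, and whether a place can exceed a capacity given in binary.

The assumption that matters is the one on input weights. If a single weight $k\ge2$ is admitted besides 1, covering is $\Sigma_2^p$-hard even for bounded nets. With arbitrary weights and no boundedness assumption, both covering and reachability for conflict-free nets remain in $\Sigma_2^p$.

## References

[1] P. Alimonti, E. Feuerstein, L. Laura and U. Nanni, Linear time analysis of properties of conflict-free and general Petri nets, *Theoret. Comput. Sci.* **412** (2011) 320–338.

[2] A. Björner and L. Lovász, Chip-firing games on directed graphs, *J. Algebraic Combin.* **1** (1992) 305–328.

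[3] B. Bond and L. Levine, Abelian networks I. Foundations and examples, *SIAM J. Discrete Math.* **30** (2016) 856–874.

[4] R. Chandrasekaran and K. Subramani, A combinatorial algorithm for Horn programs, *Discrete Optim.* **10** (2013) 85–101.

[5] J. Esparza, A solution to the covering problem for 1-bounded conflict-free Petri nets using Linear Programming, *Inform. Process. Lett.* **41** (1992) 313–319.

[6] E. Fraca and S. Haddad, Complexity analysis of continuous Petri nets, *Fund. Inform.* **137** (2015) 1–28.

[7] T. Gawlitza and H. Seidl, Precise fixpoint computation through strategy iteration, in: *Proc. ESOP 2007*, Lecture Notes in Computer Science **4421** (Springer, Berlin, 2007) 300–315.

[8] A.E. Holroyd, L. Levine and P. Winkler, Abelian logic gates, *Combin. Probab. Comput.* **28** (2019) 388–422.

[9] R. Howell and L. Rosier, Completeness results for conflict-free vector replacement systems, *J. Comput. System Sci.* **37** (1988) 349–366.

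[10] R. Howell and L. Rosier, On questions of fairness and temporal logic for conflict-free Petri nets, in: *Advances in Petri Nets 1988*, Lecture Notes in Computer Science **340** (Springer, Berlin, 1988) 200–226.

[11] B. Hujter, V. Kiss and L. Tóthmérész, On the complexity of the chip-firing reachability problem, *Proc. Amer. Math. Soc.* **145** (2017) 3343–3356.

[12] H. Minc, *Nonnegative Matrices* (Wiley, New York, 1988).

[13] C. Rackoff, The covering and boundedness problems for vector addition systems, *Theoret. Comput. Sci.* **6** (1978) 223–231.

[14] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[15] L. Stockmeyer, The polynomial-time hierarchy, *Theoret. Comput. Sci.* **3** (1976) 1–22.

[16] E. Teruel, J.M. Colom and M. Silva, Choice-free Petri nets: a model for deterministic concurrent systems with bulk services and arrivals, *IEEE Trans. Systems Man Cybernet. A* **27** (1997) 73–83.

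[17] L. Tóthmérész, Rotor-routing reachability is easy, chip-firing reachability is hard, arXiv:2102.11970 (2021).

[18] H. Yen, A polynomial time algorithm to decide pairwise concurrency of transitions for 1-bounded conflict-free Petri nets, *Inform. Process. Lett.* **38** (1991) 71–76.

[19] H. Yen, B. Wang and M. Yang, Deciding a class of path formulas for conflict-free Petri nets, *Theory Comput. Syst.* **30** (1997) 475–494.
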